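# Exact Stationarity in Stochastic Convex Optimization Below the $\sqrt{d/n}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ samples of a convex, Lipschitz, possibly nonsmooth loss on $\mathbb R^d$, we want a point at which the population risk has a small subgradient. This does not follow from a small excess risk, or from closeness to a minimizer. Areces, Duchi and Sommers obtained a residual of order $\sqrt{d/n}$ by adding a random linear tilt to the empirical risk, and left open whether this rate is sharp.

We show that it is not. A Gaussian tilt of the right size gives a residual of order $d/n+d^{1/4}/\sqrt n$, with no logarithmic factors and no dependence on smoothness or diameter. The number of samples needed for residual $\varepsilon$ thus drops from $d/\varepsilon^2$ to $d/\varepsilon+\sqrt d/\varepsilon^2$. If the subgradient noise is spread evenly over directions, it drops further to $d/\varepsilon+1/\varepsilon^2$. We prove a matching lower bound for every law of the tilt, which determines the exact rate of the method. We also give extensions to heavy-tailed losses and to weakly convex losses.

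## 1 Introduction

In stochastic convex optimization we observe i.i.d. data $Z_1,\dots,Z_n$, and we know a loss $\ell(\theta;z)$ that is convex in $\theta\in\mathbb R^d$. The population and empirical risks are
$$R(\theta)=\mathbb E\,\ell(\theta;Z),\qquad \widehat R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_i).$$
Let $h$ be a known convex function, for instance the indicator of a constraint set. We measure the quality of a point by its *stationarity residual*
$$\operatorname{res}(\theta)=\operatorname{dist}\big(0,\ \partial R(\theta)+\partial h(\theta)\big).\tag{1}$$
In some problems this is the quantity of direct interest. In quantile regression, for example, the coordinates of the population gradient are coverage errors.

For nonsmooth losses the residual is discontinuous. If $R(\theta)=|\theta|$, it equals $1$ everywhere except at the minimizer. Uniform laws of large numbers fail for subdifferentials [TR25], and empirical minimizers can be far from stationary at every sample size [ADS26a].

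Areces, Duchi and Sommers [ADS26b] showed that randomization overcomes this difficulty. They study estimators of the form
$$\hat\theta\in\arg\min_\theta\Big\{\widehat R_n(\theta)+h(\theta)-\langle\xi,\theta\rangle\Big\},\tag{2}$$
where the *tilt* $\xi$ is independent of the data. For $1$-Lipschitz losses they obtain a residual of order $\sqrt{d/n}$ and a minimax lower bound of order $\sqrt{(\log d)/n}$. They leave open whether their rate is sharp.

We answer this question in the negative and find the exact rate of (2). Our results are as follows.

**Stability.** With $\xi\sim\mathsf N(0,\sigma^2I)$, deleting a typical observation changes the law of $\hat\theta$ by $O(d/n+1/(n\sigma))$ in total variation. This holds for arbitrary convex Lipschitz losses. Consequently, every bounded statistic of $\hat\theta$ generalizes at this rate, however irregular it is (Section 3.1).

**Stationarity.** For a suitable $\sigma$,
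$$\mathbb E\operatorname{res}(\hat\theta)\le 11\,\frac{d^{1/4}}{\sqrt n}+29\,\frac dn .$$
This is $o(\sqrt{d/n})$ whenever $d\to\infty$ and $d/n\to0$. The factor $d^{1/4}$ disappears when the subgradient noise has variance $O(1/d)$ in each direction (Section 3.2).

**Sharpness.** Neither term can be improved by changing the law of the tilt or by adding a ridge penalty (Section 3.3).

**Applications.** Section 4 treats quantile regression, heavy-tailed losses, and non-convex losses that are weakly convex.

Our lower bound concerns estimators of the form (2). We determine the minimax rate over *all* estimators only for evenly spread noise and $n\ge d^2$. We do not treat the variational inequalities that are also studied in [ADS26b].

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\partial f$ for the subdifferential, and $f'(\theta;u)$ for the one-sided derivative in direction $u$. For a closed convex set $\Theta$, $\iota_\Theta$ is its convex indicator and $N_\Theta=\partial\iota_\Theta$ is its normal cone. We write $\operatorname{res}_\Theta$ for the residual with $h=\iota_\Theta$.

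For a function $q(\theta;z)$, let $Pq(\theta)=\mathbb E\,q(\theta;Z)$ and $P_nq(\theta)=n^{-1}\sum_iq(\theta;Z_i)$. The letters $c,C$ denote positive universal constants.

## 2 Related literature

*Small gradients.* For $H$-smooth convex risks with a minimizer at distance $D$, Foster et al. [FSS+19] obtain the dimension-free sample complexity $O(\varepsilon^{-2}\log^3(HD/\varepsilon))$. This diverges as $H\to\infty$. Without smoothness, the usual guarantee is that the output is *close to* a nearly stationary point [DD19], which does not bound (1). The closest work to ours is [ADS26a, ADS26b]. The problem, and the use of random tilts to solve it, come from those papers.

*Objective perturbation.* The estimator (2) is also used in differential privacy [CMS11, KST12], and we borrow from that literature the change-of-variables formula for its density. Those analyses assume smooth losses with low-rank Hessians. For Gaussian tilts they must control $\langle\xi,\nabla\ell(\hat\theta;Z_i)\rangle$, in which both factors depend on $\xi$. This difficulty was pointed out in [AKST23, RKW23], which treat generalized linear losses. The Cauchy–Schwarz inequality loses a factor $\sqrt d$ here. Our main new ingredient, inequality (8), gives a dimension-free bound on one tail for every convex loss.

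*Stability and tracing.* Deriving generalization from leave-one-out stability is classical [BE02], and stability in total variation is studied in [BNS+16]. Our term $d/n$ is an analogue of the bound on the number of support constraints of a convex program [CC05]. One of our lower-bound constructions uses the correlation statistic of tracing attacks [DSS+15].

## 3 Main results

**Assumption 1 (Regularizer).** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. It either has bounded domain or is strongly convex.

None of our bounds depends on the diameter or on the modulus of strong convexity.

**Assumption 2 (Lipschitz loss).** There is an open convex set $U\supseteq\operatorname{dom}h$ on which every $\ell(\cdot\,;z)$ is convex and $G$-Lipschitz. For each $\theta\in U$, $\ell(\theta;Z)$ is integrable.

**Assumption 3 (Directional noise).** For some $s\in[G/\sqrt d,\,G]$, all $\theta\in U$ and all unit vectors $u$, we have $\operatorname{Var}\big(\ell'(\theta;u;Z)\big)\le s^2$.

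Assumption 2 implies Assumption 3 with $s=G$. The other extreme, $s=G/\sqrt d$, describes noise that is spread evenly over directions.

### 3.1 Stability of the tilted minimizer

Our first statement is deterministic apart from the tilt. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex, with Lipschitz constants $\gamma_1,\dots,\gamma_n$, and put $\Phi=h+\sum_if_i$. For $\xi\sim\mathsf N(0,\sigma^2I)$, let $\mu$ be the law of the minimizer of $\Phi-\langle\xi,\cdot\rangle$. Let $\mu_i$ be the corresponding law for $\Phi-f_i$. These minimizers are almost surely unique, by Lemma A.1.

**Theorem 1.** *Let Assumption 1 hold, and put $\kappa_i=\gamma_i/\sigma$. There are numbers $\omega_i\in[0,1]$ with $\sum_i\omega_i\le d$ such that the following hold for every $i$ and every Borel function $m:\mathbb R^d\to[-1,1]$.*

*(a) For every $a\in(0,1]$ with $a\ge\sqrt2\,\kappa_i$,*
$$\int m\,d\mu_i-\int m\,d\mu\le4\omega_i+\frac{3\kappa_i^2}{a}+\frac a2\int m^2\,d\mu .\tag{3}$$

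*(b) We have $\big|\int m\,d\mu_i-\int m\,d\mu\big|\le4\omega_i+3\kappa_i$.*

The number $\omega_i$ is a leverage of the $i$-th function. It need not be small, since the minimizer may lie on a kink of $f_i$. The theorem says that the total leverage is at most $d$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\hat\theta$ be given by (2) with $\xi\sim\mathsf N(0,\sigma^2I)$, and put $\kappa=G/(n\sigma)$. Let $q(\theta;z)$ be jointly measurable, with $|q|\le B$ and $\operatorname{Var}q(\theta;Z)\le v^2$ for all $\theta$, where $0<v\le B$. Then*
$$\Big|\mathbb E\big[Pq(\hat\theta)-P_nq(\hat\theta)\big]\Big|\le16B\,\frac dn+10\,v\kappa+13B\kappa^2.\tag{4}$$

No continuity or complexity condition is placed on $q$. We need this generality, because we will apply (4) to a subgradient of the loss.

### 3.2 The stationarity residual

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold. Let $\hat\theta$ be given by (2) with $\xi\sim\mathsf N(0,\sigma^2I)$ and $\sigma^2=Gs/(n\sqrt d)$. Then, for all $n,d\ge1$,*
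$$\mathbb E\operatorname{res}(\hat\theta)\le11\sqrt{\frac{Gs\sqrt d}{n}}+29\,\frac{Gd}{n}.\tag{5}$$

Take $G=1$. With no information on the noise we set $s=1$, and an expected residual $\varepsilon$ is reached with
$$n=O\Big(\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big)$$
samples. This is $O(d/\varepsilon)$ once $d\ge\varepsilon^{-2}$. If $s=O(1/\sqrt d)$, then $O(d/\varepsilon+1/\varepsilon^2)$ samples suffice.

**Remark 1.** No estimator has worst-case residual $o(G/\sqrt n)$, even when $s=G/\sqrt d$. Take $\ell(\theta;z)=\|\theta\|^2/2-\langle z,\theta\rangle$ on the unit ball, where $Z\in\{\pm d^{-1/2}\}^d$ has independent coordinates. The residual is at least $\|\theta-\mathbb EZ\|$, and the minimax error for estimating this mean is of order $n^{-1/2}$ by Assouad's lemma. Hence (5) is minimax optimal when $s\asymp G/\sqrt d$ and $n\ge d^2$.

### 3.3 A matching lower bound for all tilts

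**Theorem 4.** *Fix $d\ge2$, $n\ge1$, $G>0$ and $s\in[G/\sqrt d,G]$. Fix also any law for $\xi$ and any $\lambda\ge0$. There are a compact convex set $\Theta$ and a problem satisfying Assumptions 2 and 3 with $h=\iota_\Theta$, for which*
$$\hat\theta=\arg\min_{\theta\in\Theta}\Big\{\widehat R_n(\theta)+\frac\lambda2\|\theta\|^2-\langle\xi,\theta\rangle\Big\}$$
*is unique and satisfies*
$$\mathbb E\operatorname{res}_\Theta(\hat\theta)\ge c\,\min\Bigg\{G,\ \sqrt{\frac{Gs\sqrt d}{n}}+\frac{Gd}{n}\Bigg\}.\tag{6}$$

Since $\operatorname{res}_\Theta\le G$ always holds, Theorems 3 and 4 match up to universal constants for all values of $(n,d,G,s)$ with $d\ge2$.

The two terms have different causes. A small tilt leaves $\hat\theta$ correlated with every observation, while a large tilt is itself a residual. Balancing these effects gives the first term. The second arises because $\hat\theta$ can lie exactly on kinks belonging to order $d$ different observations.

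## 4 Applications

### 4.1 Unbounded domains and quantile regression

An arbitrarily small ridge penalty removes the need for a bounded domain.

**Corollary 5.** *Let $\Theta$ be closed and convex, and suppose that $R$ attains its minimum over $\Theta$ at $\theta_*$. Let Assumptions 2 and 3 hold with $h=\iota_\Theta+\lambda\|\cdot\|^2/2$, where $\lambda>0$. The estimator of Theorem 3 satisfies*
$$\mathbb E\operatorname{res}_\Theta(\hat\theta)\le22\sqrt{\frac{Gs\sqrt d}{n}}+58\,\frac{Gd}n+\lambda\|\theta_*\| .$$

As an example, consider $d$ overlapping groups $A_1,\dots,A_d$, with each individual in at most $k$ of them. Let $X\in\{0,1\}^d$ record the memberships, and let $Y$ be an integrable response with a continuous conditional law. Fit the $\beta$-quantile of $Y$ by $\langle\theta,X\rangle$, using the pinball loss.

Here $G=\sqrt k$, and the $j$-th coordinate of $\nabla R(\theta)$ is the weighted coverage error
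$$\mathbb P(A_j)\,\big[\mathbb P(Y\le\langle\theta,X\rangle\mid A_j)-\beta\big].$$
For small $\lambda$, the expected Euclidean norm of these $d$ errors at $\hat\theta$ is $O\big(\sqrt k\,(d^{1/4}/\sqrt n+d/n)\big)$.

### 4.2 Heavy-tailed losses

**Theorem 6.** *Let Assumption 1 hold. In Assumption 2, let the Lipschitz constant be a function $G(z)$ with $\mathbb E\,G(Z)^p\le\bar G^p$ for some $p\ge2$. Then, with $\xi\sim\mathsf N(0,\sigma^2I)$ and $\sigma^2=\bar G^2/(n\sqrt d)$,*
$$\mathbb E\operatorname{res}(\hat\theta)\le7\bar G\,\frac{d^{1/4}}{\sqrt n}+8\bar G\Big(\frac dn\Big)^{1-1/p}.$$

Thus any moment of order $p>2$ is enough to improve on $\sqrt{d/n}$.

### 4.3 Weakly convex losses

Now let each $\ell(\cdot\,;z)$ be $G$-Lipschitz on $\mathbb R^d$ and $\rho$-weakly convex, meaning that $\ell(\cdot\,;z)+\rho\|\cdot\|^2/2$ is convex. The subdifferential of the risk is $\partial R(\theta)=\partial(R+\rho\|\cdot\|^2/2)(\theta)-\rho\theta$.

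A single tilted step turns the usual proximity guarantee into a bound on the residual itself.

**Theorem 7.** *Let $\Theta$ be closed and convex, and suppose that we know a point $\theta_{\rm in}\in\Theta$ with $R(\theta_{\rm in})-\inf_\Theta R\le\Delta$. There is an estimator using $2n$ samples such that*
$$\mathbb E\operatorname{dist}\big(0,\partial R(\hat\theta)+N_\Theta(\hat\theta)\big)\le2\Big(\frac{\rho\Delta G^2}{n}\Big)^{1/4}+CG\Big(\frac{d^{1/4}}{\sqrt n}+\frac dn\Big).$$

For constant $\rho$, $\Delta$ and $G$, the sample complexity is $O(\varepsilon^{-4}+d/\varepsilon)$.

## A Some useful tools

We use the following standard facts of convex analysis; see [RW98].

**(T1)** If $f$ is finite and convex on the open set $U$, then $f'(\theta;u)=\max_{g\in\partial f(\theta)}\langle g,u\rangle$ and $\partial(f+h)=\partial f+\partial h$.

**(T2)** Let $F$ be proper, closed and convex. Let $g(\theta)$ be the element of $\partial F(\theta)$ of smallest norm, where this set is nonempty. Then $\langle g(\theta),w\rangle\ge\|g(\theta)\|^2$ for all $w\in\partial F(\theta)$. The map $g$ is Borel, being a pointwise limit of gradients of Moreau envelopes. The function $\operatorname{dist}(0,\partial F(\cdot))$ is lower semicontinuous.

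**(T3)** If $F$ is $\lambda$-strongly convex with minimizer $\theta_F$, then $\lambda\|\theta-\theta_F\|\le\operatorname{dist}(0,\partial F(\theta))$.

**(T4)** A convex $G$-Lipschitz function $f$ on $U$ has a convex $G$-Lipschitz extension to $\mathbb R^d$, namely $\inf_{y\in U}\{f(y)+G\|\theta-y\|\}$.

The next lemma reduces Theorem 1 to the smooth case. Let $\eta_k$ be a smooth probability density supported on the ball of radius $k^{-2}$, and define
$$h_k(\theta)=\inf_y\{h(y)+k\|\theta-y\|\},\qquad h^{(k)}=\eta_k*h_k+\frac{\|\cdot\|^2}{k}.$$
Under Assumption 1, $h$ is bounded below. Hence $h_k$ is finite, convex and $k$-Lipschitz, and $h^{(k)}$ is smooth and strongly convex.

**Lemma A.1.** *Let Assumption 1 hold, and let $f$ be convex and Lipschitz on $\mathbb R^d$. For Lebesgue-almost every $\xi$, the function $\Psi=h+f-\langle\xi,\cdot\rangle$ has a unique minimizer $\theta_\xi$. For these $\xi$, the minimizer of $\Psi_k=h^{(k)}+\eta_k*f-\langle\xi,\cdot\rangle$ converges to $\theta_\xi$.*

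*Proof.* The conjugate of $h+f$ is finite everywhere, and therefore differentiable almost everywhere. Its subdifferential at $\xi$ is the set of minimizers of $\Psi$. This proves the first claim.

Fix such a $\xi$, and let $S$ be any sphere centered at $\theta_\xi$. By lower semicontinuity, $\min_S\Psi>\Psi(\theta_\xi)$. The continuous functions $h_k+f-\langle\xi,\cdot\rangle$ increase to $\Psi$, so their minima over the compact set $S$ increase to $\min_S\Psi$. They differ from $\Psi_k$ by $o(1)$, uniformly on bounded sets.

Hence $\min_S\Psi_k>\Psi_k(\theta_\xi)$ for large $k$. By convexity, the minimizer of $\Psi_k$ then lies inside $S$. ∎

## B Proof of Theorem 1: Stability

In Steps 1–3 we assume that $h$ and the $f_i$ are smooth, and that $h$ is strongly convex. Expectations are with respect to $\theta\sim\mu$.

**Step 1.** *Change the weight of one function.*

Put
$$H=\nabla^2\Phi(\theta),\qquad M_i=H^{-1/2}\,\nabla^2f_i(\theta)\,H^{-1/2},\qquad D_i=\det(I-M_i).$$
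We have $M_i\succeq0$ and $\sum_iM_i\preceq I$. Hence $D_i\in[0,1]$ and $1-D_i\le\operatorname{Tr}M_i$. The numbers
$$\omega_i=\mathbb E[1-D_i]$$
therefore lie in $[0,1]$ and sum to at most $d$.

Fix $i$, write $\kappa=\kappa_i$, and define
$$W=-\frac{\langle\nabla\Phi(\theta),\nabla f_i(\theta)\rangle}{\sigma^2},\qquad K=\frac{\|\nabla f_i(\theta)\|^2}{\sigma^2}\le\kappa^2.$$
For every $t\ge-1$, the function $\Phi+tf_i$ is smooth and strongly convex, so its gradient is a diffeomorphism of $\mathbb R^d$. Let $\phi_\sigma$ be the density of $\xi$. The tilted minimizer of $\Phi+tf_i$ has density
$$p_t=\phi_\sigma(\nabla\Phi+t\nabla f_i)\,\det(H+t\nabla^2f_i).$$
In particular $p_0$ is the density of $\mu$, $p_{-1}$ is the density of $\mu_i$, and
$$\frac{p_t}{p_0}=\exp\Big(tW-\frac{t^2K}{2}\Big)\det(I+tM_i).\tag{7}$$

**Step 2.** *Increase the weight.*

The ratio (7) has expectation one. For $t\ge0$ its determinant factor is at least one, because $f_i$ is convex. Therefore
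$$\mathbb E\,e^{tW}\le e^{t^2\kappa^2/2}\qquad\text{for all }t\ge0.\tag{8}$$
This controls only the upper tail of $W$, which is the tail needed in the next step.

**Step 3.** *Delete the function.*

Let $Y=-W-K/2$ and $V=\max\{W,-a\}$. Using (7) at $t=-1$, together with $a\le1$ and $e^Y\ge1+Y$, we get
$$\begin{aligned}\frac{p_{-1}}{p_0}=e^YD_i&\ge D_i\min\{e^Y,1+a\}\\&\ge\min\{e^Y,1+a\}-2(1-D_i)\\&\ge1-V-\frac{\kappa^2}{2}-2(1-D_i).\end{aligned}$$
Both densities integrate to one, and $0\le1-m\le2$. Hence
$$\int m\,d\mu_i-\int m\,d\mu=\mathbb E\Big[(1-m)\Big(1-\frac{p_{-1}}{p_0}\Big)\Big]\le\mathbb E[(1-m)V]+\kappa^2+4\omega_i.$$
Next, $1+V/a=(1+W/a)_+\le e^{W/a}$. This gives
$$(1-m)V\le V+\frac{V^2}{2a}+\frac a2m^2\le\frac a2\big(e^{2W/a}-1\big)+\frac a2m^2.$$
Apply (8) with $t=2/a$. Since $2\kappa^2/a^2\le1$, and $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E[(1-m)V]\le\frac{2\kappa^2}{a}+\frac a2\,\mathbb E\,m^2.$$
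As $\kappa^2\le\kappa^2/a$, we obtain (3).

**Step 4.** *Remove the smoothness assumption.*

Apply Steps 1–3 to $h^{(k)}$ and the functions $\eta_k*f_i$, which are again convex and $\gamma_i$-Lipschitz. By Lemma A.1, the corresponding laws converge weakly to $\mu$ and $\mu_i$. Pass to a subsequence along which the leverage vectors converge in $[0,1]^n$.

With the limiting leverages, (3) holds for every continuous $m:\mathbb R^d\to[-1,1]$. Any Borel $m$ with values in $[-1,1]$ is a limit of such functions in $L^1(\mu+\mu_i)$. This proves (a).

For (b), suppose first that $0<\sqrt2\,\kappa_i\le1$. Taking $a=\sqrt2\,\kappa_i$ in (3), for both $m$ and $-m$, gives the bound $4\omega_i+2\sqrt2\,\kappa_i$. If $\kappa_i=0$, let $a\downarrow0$. If $\sqrt2\,\kappa_i>1$, then $3\kappa_i>2$ and there is nothing to prove. ∎

## C Proofs of Theorems 2 and 3: Upper bounds

### C.1 Proof of Theorem 2

Extend the losses by (T4), and apply Theorem 1 conditionally on the data with $f_i=\ell(\cdot\,;Z_i)/n$. Then $\kappa_i=\kappa$. Let $\hat\theta_{-i}$ be the tilted minimizer of $\Phi-f_i$. It is independent of $Z_i$.

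For a measurable function $m(\theta;z)$ with values in $[-1,1]$, define
$$\mathsf{In}(m)=\mathbb E\,\frac1n\sum_im(\hat\theta;Z_i),\qquad\mathsf{Out}(m)=\mathbb E\,\frac1n\sum_im(\hat\theta_{-i};Z_i).$$
We may assume that $\sqrt2\,\kappa\le1$, since otherwise the right side of (4) exceeds $2B$. Fix $a\in[\sqrt2\,\kappa,1]$ and put $\delta=4d/n+3\kappa^2/a$. Apply (3) to $m(\cdot\,;Z_i)$, average over $i$, and take expectations. We get
$$\mathsf{Out}(m)-\mathsf{In}(m)\le\delta+\frac a2\,\mathsf{In}(m^2).\tag{9}$$
Applying (9) to $-m^2$, and using $m^4\le m^2$ and $a\le1$, gives $\mathsf{In}(m^2)\le2\,\mathsf{Out}(m^2)+2\delta$. Substituting this in (9) yields
$$\mathsf{Out}(m)-\mathsf{In}(m)\le2\delta+a\,\mathsf{Out}(m^2).$$
Now take $m=\pm(q-Pq)/(2B)$. By independence, $\mathsf{Out}(m)=0$ and $\mathsf{Out}(m^2)\le v^2/(4B^2)$. The left side of (4) is therefore at most
$$16B\,\frac dn+\frac{12B\kappa^2}{a}+\frac{av^2}{2B}.$$
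If $\sqrt2\,\kappa B\le v$, choose $a=\sqrt2\,\kappa B/v$, which is admissible because $v\le B$. The last two terms then sum to $13v\kappa/\sqrt2\le10v\kappa$. Otherwise choose $a=1$, and they sum to at most $13B\kappa^2$. ∎

### C.2 Proof of Theorem 3

**Step 1.** *Reduce the residual to a scalar statistic.*

Let $g(\theta)$ be the smallest element of $\partial R(\theta)+\partial h(\theta)$. Put $u(\theta)=g(\theta)/\|g(\theta)\|$ when $g(\theta)$ exists and is nonzero, and $u(\theta)=0$ otherwise. This function depends on the population only. Define
$$q(\theta;z)=-\ell'(\theta;-u(\theta);z)=\min_{w\in\partial\ell(\theta;z)}\langle u(\theta),w\rangle$$
on $U$, and $q=0$ elsewhere. By (T2), $q$ is jointly measurable. It satisfies $|q|\le G$ and $\operatorname{Var}q(\theta;Z)\le s^2$. By dominated convergence and (T1),
$$Pq(\theta)=-R'(\theta;-u(\theta))=\min_{w\in\partial R(\theta)}\langle u(\theta),w\rangle.\tag{10}$$

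The optimality condition for (2) reads $\xi=n^{-1}\sum_ig_i+w_h$, for some $g_i\in\partial\ell(\hat\theta;Z_i)$ and $w_h\in\partial h(\hat\theta)$. Write $u=u(\hat\theta)$, and let $w_R$ attain the minimum in (10) at $\hat\theta$. By (T2),
$$\operatorname{res}(\hat\theta)\le\langle u,w_R+w_h\rangle=Pq(\hat\theta)+\langle u,\xi\rangle-\frac1n\sum_i\langle u,g_i\rangle .$$
Since $\langle u,g_i\rangle\ge q(\hat\theta;Z_i)$, we conclude that
$$\operatorname{res}(\hat\theta)\le\|\xi\|+Pq(\hat\theta)-P_nq(\hat\theta).\tag{11}$$

**Step 2.** *Conclusion.*

By Theorem 2 and $\mathbb E\|\xi\|\le\sigma\sqrt d$,
$$\mathbb E\operatorname{res}(\hat\theta)\le\sigma\sqrt d+10s\kappa+13G\kappa^2+16\,\frac{Gd}n .$$
For $\sigma^2=Gs/(n\sqrt d)$ we have
$$\sigma\sqrt d=s\kappa=\sqrt{\frac{Gs\sqrt d}{n}},\qquad\kappa^2=\frac{G\sqrt d}{ns}\le\frac dn .$$
This proves (5). ∎

## D Proof of Theorem 4: Lower bound

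Multiplying the loss by a constant is equivalent to rescaling $\xi$ and $\lambda$, which are arbitrary. We may therefore take $G=1$. For the same reason, it suffices to construct losses that are $8$-Lipschitz and have directional variance at most $(3s)^2$.

Let $k=d-1$, and write $\theta=(y,t)\in\mathbb R^k\times\mathbb R$ and $\xi=(\xi',\xi_d)$.

### D.1 A two-scale lemma

The last coordinate will live on a much smaller scale than the others. It converts the generalization error of any smooth statistic of $y$ into a residual.

Let $\mathcal Y\subset\mathbb R^k$ be compact and convex, with a bounded open convex neighborhood $\mathcal Y^+$. Consider functions $\varphi(y;z)$ and $q(y;z)$ on $\mathcal Y^+$ with the following properties.

- Each $\varphi(\cdot\,;z)$ is $4$-Lipschitz and $\alpha$-strongly convex, for a fixed $\alpha>0$. The directional variance of $\varphi$ is at most $1/k$.
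- Each $q(\cdot\,;z)$ is smooth, with first and second derivatives bounded uniformly in $z$. Moreover, $|q|\le1$ and $\operatorname{Var}q(y;Z)\le s^2$.

Let $\hat y$ minimize $P_n\varphi-\langle\xi',\cdot\rangle$ over $\mathcal Y$, and define
$$\operatorname{res}_{\mathcal Y}(y)=\operatorname{dist}\big(0,\partial P\varphi(y)+N_{\mathcal Y}(y)\big),\qquad\Gamma=P_nq(\hat y)-Pq(\hat y).$$

**Lemma D.1.** *There is a problem on a compact convex set $\Theta\subset\mathbb R^d$, with strongly convex $8$-Lipschitz losses and directional variance at most $(3s)^2$, such that*
$$\mathbb E\operatorname{res}_\Theta(\hat\theta)\ge\tfrac16\,\mathbb E\big[\operatorname{res}_{\mathcal Y}(\hat y)+|\Gamma|\big].$$

*Proof.* **Step 1.** *Construction.*

For $b\in\{\pm1\}$ and small $\tau>0$, set
$$\ell(y,t;z)=\varphi(y;z)+\frac{t^2}{\tau}+b\,t\,q(y;z),$$
with $\Theta=\mathcal Y\times[-\tau,\tau]$ and $U=\mathcal Y^+\times(-2\tau,2\tau)$.

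The Hessian of $\alpha\|y\|^2/2+t^2/\tau+btq$ has diagonal blocks $\alpha I+O(\tau)$ and $2/\tau$, and off-diagonal block $O(1)$. So $\ell$ is strongly convex on $U$ for small $\tau$. The $y$-part and the $t$-part of its subgradients each have norm at most $5$, so $\ell$ is $8$-Lipschitz. Its directional standard deviation is at most $k^{-1/2}+s+O(\tau)\le3s$, because $k^{-1/2}\le\sqrt2\,s$.

Finally, replace $\ell$ by $\tau\ell(\cdot/\tau;z)$ and $(\Theta,U)$ by $(\tau\Theta,\tau U)$. This preserves Lipschitz constants, variances and residuals. We keep working in the original coordinates, where its only effect is to replace $\lambda$ by $\lambda\tau$.

**Step 2.** *The limit $\tau\to0$.*

Fix the data and $\xi$, and write $\hat\theta=(\hat y_\tau,\tau\hat w_\tau/2)$. On $\Theta$, the objective differs from $P_n\varphi(y)-\langle\xi',y\rangle$ by $O(\tau)$. Strong convexity then gives $\hat y_\tau\to\hat y$. Minimizing over $t$ shows that
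$$\hat w_\tau\to w_b:=\operatorname{clip}_{[-2,2]}\big(\xi_d-b\,P_nq(\hat y)\big).$$

The $y$-part of the residual is at least $\operatorname{res}_{\mathcal Y}(\hat y_\tau)-O(\tau)$. By (T2), its lower limit is at least $\operatorname{res}_{\mathcal Y}(\hat y)$.

The $t$-part equals $|\hat w_\tau+bPq(\hat y_\tau)|$. This remains true when $\hat w_\tau=\pm2$, because the derivative then has the sign of the outward normal. Its limit is $|w_b+bPq(\hat y)|$.

If clipping occurs for some $b$, the corresponding limit is at least $1$. Otherwise the two limits are $|\xi_d-\Gamma|$ and $|\xi_d+\Gamma|$. Since $|\Gamma|\le2$, their average over $b$ is at least $|\Gamma|/4$ in both cases.

By Fatou's lemma, the average over $b$ of $\mathbb E\operatorname{res}_\Theta(\hat\theta)$ has lower limit at least
$$\max\big\{\mathbb E\operatorname{res}_{\mathcal Y}(\hat y),\ \tfrac14\mathbb E|\Gamma|\big\}\ge\tfrac15\,\mathbb E\big[\operatorname{res}_{\mathcal Y}(\hat y)+|\Gamma|\big].$$
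The claim follows for a small enough $\tau$ and one of the two signs. ∎

### D.2 The term $d/n$

Let $Z$ be uniform on $[1,2]^k$. Take $\mathcal Y=[0,3]^k$, $\mathcal Y^+=(-1,4)^k$, and
$$\varphi(y;z)=\frac1{\sqrt k}\sum_{j=1}^k|y_j-z_j|+\frac\alpha2\|y\|^2,\qquad q(y;z)=1-\prod_{j=1}^k\Big[1-\chi\Big(\frac{y_j-z_j}{\eta}\Big)\Big].$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, is supported on $[-1,1]$, and satisfies $\chi(0)=1$. We have $\operatorname{Var}q\le Pq\le2k\eta$. Put $\nu=\min\{1,k/n\}$, and choose $\eta$ so that $2k\eta\le\min\{s^2,\nu/6\}$. The coordinates of $Z$ are independent, so $\varphi$ has directional variance at most $1/k$. Thus Lemma D.1 applies for small $\alpha$.

The problem defining $\hat y$ separates over coordinates. Without the quadratic term, the objective for coordinate $j$ is piecewise linear, with successive slopes
$$\frac{2r-n}{n\sqrt k}-\xi_j,\qquad r=0,\dots,n.$$
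Choose $\alpha$ so small that, with probability at least $1/2$ over $\xi$, all nonzero slopes in all coordinates exceed $3\alpha$ in absolute value. Fix such a $\xi$. Each $\hat y_j$ is then either an endpoint of $[0,3]$ or an order statistic of $Z_{1j},\dots,Z_{nj}$. Which case occurs, and the rank of the order statistic, depend only on $\xi_j$.

Each endpoint coordinate contributes at least $1/k$ to $\operatorname{res}_{\mathcal Y}(\hat y)^2$. If there are at least $k/2$ of them, then $\operatorname{res}_{\mathcal Y}(\hat y)\ge1/\sqrt2$.

Otherwise more than $k/2$ coordinates are order statistics. The indices of the observations that supply them are independent and uniform on $\{1,\dots,n\}$. Every such observation has $q(\hat y;Z_i)=1$. Hence
$$\mathbb E[\Gamma\mid\xi]\ge1-e^{-k/(2n)}-2k\eta\ge\frac\nu3-\frac\nu6=\frac\nu6.$$
Lemma D.1 now gives a problem with
$$\mathbb E\operatorname{res}_\Theta(\hat\theta)\ge c\min\{1,d/n\}.\tag{12}$$
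This proves (6) when $n<d$.

### D.3 The term $(s\sqrt d/n)^{1/2}$

Assume that $n\ge d$, and put $r=(s\sqrt k/n)^{1/2}$. Since $s\ge d^{-1/2}$ and $k\ge d/2$, we have $r\le s\le1$ and $1/n\le\sqrt2\,r^2$.

Let $Z$ be uniform on $\{\pm k^{-1/2}\}^k$. Let $\mathcal Y$ and $\mathcal Y^+$ be the centered balls of radii $2$ and $3$, and take
$$\varphi(y;z)=\frac12\|y\|^2-\langle z,y\rangle,\qquad q(y;z)=s\sin\Big(\frac{\sqrt k\,\langle z,y\rangle}{r}\Big).$$
The hypotheses of Lemma D.1 hold. Moreover, $Pq=0$ and $\operatorname{res}_{\mathcal Y}(y)=\|y\|$. The point $\hat y$ is the projection of $\xi'+\bar Z$ onto $\mathcal Y$, where $\bar Z$ is the sample mean. We condition on $\xi$ and distinguish two cases.

*Large tilt: $\|\xi'\|>r/2$.* By symmetry, $\langle\xi',\bar Z\rangle\ge0$ with probability at least $1/2$. Hence $\mathbb E\|\hat y\|\ge r/4$.

*Small tilt: $\|\xi'\|\le r/2$.* Now $\hat y=\xi'+\bar Z$. Write $\hat y=y_{-1}+Z_1/n$, where $y_{-1}$ is independent of $Z_1$, and put $A=\sqrt k\,\langle Z_1,y_{-1}\rangle/r$. Since $\|Z_1\|=1$ and $\sqrt k/(nr)=r/s$,
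$$q(\hat y;Z_1)=s\sin(A+r/s).$$
The variable $A$ is symmetric, and
$$\mathbb EA^2=\frac{\mathbb E\|y_{-1}\|^2}{r^2}\le\frac14+\sqrt2<\frac53 .$$
Therefore $\mathbb E\sin A=0$ and $\mathbb E\cos A\ge1-\mathbb EA^2/2\ge1/6$. By exchangeability, and because $r/s\le1$,
$$\mathbb E\,\Gamma=s\sin(r/s)\,\mathbb E\cos A\ge\frac r{12}.$$

In both cases $\mathbb E[\operatorname{res}_{\mathcal Y}(\hat y)+|\Gamma|]\ge r/12$. Lemma D.1 gives a problem with expected residual at least $c(s\sqrt d/n)^{1/2}$. Taking the worse of this problem and the one in (12) proves (6). ∎

## E Proofs for the applications

### E.1 Proof of Corollary 5

Let $\theta_\lambda$ minimize $R+h$. Comparing its objective value with that of $\theta_*$ shows that $\|\theta_\lambda\|\le\|\theta_*\|$. By (T3), $\lambda\|\hat\theta-\theta_\lambda\|\le\operatorname{res}(\hat\theta)$. Therefore
$$\operatorname{res}_\Theta(\hat\theta)\le\operatorname{res}(\hat\theta)+\lambda\|\hat\theta\|\le2\operatorname{res}(\hat\theta)+\lambda\|\theta_*\| ,$$
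and Theorem 3 applies. ∎

### E.2 Proof of Theorem 6

Inequality (11) still holds, now with $|q(\theta;z)|\le G(z)$. Write $G_i=G(Z_i)$. Apply Theorem 1(b) to $m=(q(\cdot\,;Z_i)-Pq)/(G_i+\bar G)$, with $\kappa_i=G_i/(n\sigma)$. Conditionally on the data, the leave-one-out and in-sample averages of $q-Pq$ differ in expectation by at most
$$\frac1n\sum_i(G_i+\bar G)\Big(4\omega_i+\frac{3G_i}{n\sigma}\Big).$$
Since $\omega_i\in[0,1]$ and $\sum_i\omega_i\le d$, Hölder's inequality gives
$$\frac1n\sum_i(G_i+\bar G)\,\omega_i\le\Big(\frac1n\sum_i(G_i+\bar G)^p\Big)^{1/p}\Big(\frac dn\Big)^{1-1/p}.$$
The leave-one-out average has unconditional mean zero. Taking expectations, and using the inequalities of Jensen and Minkowski, we obtain
$$\mathbb E\operatorname{res}(\hat\theta)\le\sigma\sqrt d+8\bar G\Big(\frac dn\Big)^{1-1/p}+\frac{6\bar G^2}{n\sigma}.$$
Substituting the value of $\sigma$ completes the proof. ∎

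### E.3 Proof of Theorem 7

For $\theta_0\in\Theta$, let $\bar\theta$ minimize $R+\rho\|\cdot-\theta_0\|^2$ over $\Theta$, and put $e(\theta_0)=2\rho\|\bar\theta-\theta_0\|$. The optimality condition gives $2\rho\|\bar\theta-\theta_0\|^2\le G\|\bar\theta-\theta_0\|$, so $e(\theta_0)\le G$.

We use the following result of Davis and Drusvyatskiy [DD19, Theorem 3.1]. Run $n$ steps of the projected stochastic subgradient method from $\theta_{\rm in}$, with step size $\sqrt{\Delta/(\rho G^2n)}$. Then a uniformly chosen iterate $\theta_0$ satisfies
$$\mathbb E\,e(\theta_0)^2\le4\sqrt{\rho\Delta G^2/n}.$$

Condition on $\theta_0$, and let $\mathsf B$ be the closed ball of radius $G/\rho$ around it. Apply Theorem 3 to the other $n$ samples, with
$$\tilde\ell(\theta;z)=\ell(\theta;z)+\frac\rho2\|\theta-\theta_0\|^2,\qquad h(\theta)=\frac\rho2\|\theta-\theta_0\|^2+\iota_{\Theta\cap\mathsf B}(\theta).$$
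The losses $\tilde\ell$ are convex and $3G$-Lipschitz on the open ball of radius $2G/\rho$ around $\theta_0$. Hence the residual $\tilde r$ of $\hat\theta$ in this auxiliary problem satisfies $\mathbb E\,\tilde r\le CG(d^{1/4}/\sqrt n+d/n)$.

The auxiliary objective is $\rho$-strongly convex. It is minimized at $\bar\theta$, because $\|\bar\theta-\theta_0\|\le G/(2\rho)$. By (T3), $\rho\|\hat\theta-\bar\theta\|\le\tilde r$.

If $\hat\theta$ is in the interior of $\mathsf B$, then
$$\operatorname{dist}\big(0,\partial R(\hat\theta)+N_\Theta(\hat\theta)\big)\le\tilde r+2\rho\|\hat\theta-\theta_0\|\le3\tilde r+e(\theta_0).$$
If $\hat\theta$ is on the boundary of $\mathsf B$, then $\tilde r\ge G/2$. The left side is at most $G$, so it is again bounded by $3\tilde r+e(\theta_0)$. Taking expectations proves the theorem. ∎
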